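\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bs}{\mathcal{B}_s}
\newcommand{\no}{n^{\circ}}

\begin{document}

\title{Sequential Learning Halves the Expected Sample Size in Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations are needed to estimate $p$ regression coefficients with risk at most $b$ when only $s$ of them are nonzero. A sample of fixed size is known to need about $2\sigma^2s\log(p/s)/b$. We prove that the minimax expected sample size over all stopping rules is asymptotically half of this. We then construct one procedure that knows neither $s$ nor $\sigma^2$, keeps the risk below $b$ for every coefficient vector and every variance, and attains the halved sample size when $s\log(p/s)\gg\sqrt p$. For well-conditioned normal designs it has the optimal order at every sparsity level. The optimal constant is also found for a general class of accuracy criteria, including confidence regions of fixed size.
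\end{abstract}

\section{Introduction}\label{s1}

A regression study that collects its own data must decide when it has enough. If the error variance $\sigma^2$ is unknown, no sample size chosen in advance can guarantee a given accuracy. Stein (1945) overcame this by sampling in two stages, and the theory was developed further by Chow and Robbins (1965), Woodroofe (1977), Hall (1981) and, for linear models, Mukhopadhyay (1974). Recently, Hu, Zhuang and Zhao (2023) proposed a batch procedure for estimating $p$ coefficients with a target risk $b$. As $b\to0$, its risk is $b+o(b)$ and its expected sample size is $n^*+O(1)$, where $n^*=p\sigma^2/b$.

The benchmark throughout this literature is the best fixed sample size of someone who knows the nuisance parameters. For a normal mean with known variance this is justified, because stopping rules offer no minimax improvement (Stein and Wald, 1947; Hodges and Lehmann, 1951). But many of the variables recorded in a regression study turn out to be unnecessary. The online sales example of Hu, Zhuang and Zhao sizes its sample for fourteen coefficients and ends with a model that has six. What is the right benchmark if only $s$ coefficients matter, and can it be reached without assuming so beforehand?

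Several earlier results bear on this question. Natarajan and Strawderman (1985) used shrinkage to stop early with positive probability at no cost in risk. Wang and Chang (2013) and Chen, Wang and Chang (2019) built variable selection into the stopping rule, with asymptotic guarantees at a fixed parameter value. Efromovich (1995) found sharp minimax mean stopping times over Sobolev classes. Malioutov, Sanghavi and Willsky (2010) and Carpentier et al.\ (2019) stop sampling when new data certify the current estimate. The latter paper, on low-rank matrices, obtains adaptive sample sizes up to constants and logarithms, and is the closest to our procedure. Malloy and Nowak (2014) obtain savings of a different kind, by choosing which coordinates to measure.

For a fixed sample size $n$, the sparse problem has a sharp answer. The minimax risk is asymptotically $2\sigma^2s\log(p/s)/n$. This goes back to Donoho et al.\ (1992) for orthogonal designs. For standard normal random designs it was proved in probability by Su and Cand\`es (2016) and in expectation by Guo et al.\ (2024). The classical benchmark would therefore be $2\sigma^2s\log(p/s)/b$.

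We show that this benchmark is too large by a factor of exactly two. The minimax expected sample size is asymptotically $\sigma^2s\log(p/s)/b$, and a rule whose sample size concentrates at that value cannot meet the risk bound. The adaptive rule that we construct rests on a simple idea: draw a target uniformly between $0$ and $2b$, and stop when the data certify that the loss is below the target. The risk is then the mean target, $b$. The expected sample size is at most the area under the learning curve divided by $2b$, and an information inequality bounds this area by about $2\sigma^2s\log(p/s)$.

Section \ref{s2} gives the procedure and the main theorems. Section \ref{s3} treats other accuracy criteria. All proofs are in Section \ref{s4}, and Section \ref{s5} discusses what remains open.

\section{Sequential Point Estimation in a Sparse Linear Model}\label{s2}

We observe independent and identically distributed pairs $(x_i,Y_i)$ with
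\begin{equation}\label{model}
Y_i=x_i'\beta+\varepsilon_i,\qquad i=1,2,\dots,
\end{equation}
where $\beta\in\mathbb R^p$ and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$. The law of $x_i$ is known, and $\Sigma=\E[x_ix_i']$ is nonsingular. Write $\|u\|^2=u'\Sigma u$, and let $|u|$ be the Euclidean norm. We assume that, for some $K\ge1$,
\begin{equation}\label{design}
\E(x_i'u)^4\le K\quad\text{and}\quad \Pp(|x_i'u|\le t)\le Kt\qquad\text{whenever }\|u\|=1,\ t>0.
\end{equation}
Normal covariates with any mean and covariance, with or without an intercept, satisfy \eqref{design} with an absolute constant $K$. Let $\Lambda$ be the largest eigenvalue of $\Sigma$ after it is rescaled to have unit diagonal. This number enters only the lower bounds.

Let $\F_t$ be generated by the first $t$ observations and any auxiliary random numbers drawn by time $t$. A \emph{procedure} is a finite stopping time $N$ together with an $\F_N$-measurable estimator $\hat\beta$. Its loss is $L=\|\hat\beta-\beta\|^2$, and our goal is\footnote{This loss is the population version of $n^{-1}(\hat\beta-\beta)'\mathbb X_n'\mathbb X_n(\hat\beta-\beta)$. Hu, Zhuang and Zhao (2023) display the inverse of $\mathbb X_n'\mathbb X_n$ as the weight, but their risk $p\sigma^2/n$ is the one for the weight $\mathbb X_n'\mathbb X_n$.}
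\begin{equation}\label{goal}
\E[L]\le b .
\end{equation}

We use one known result on least squares. For a set $S$ of $d$ coordinates, let $\Gamma_{S,n}=n^{-1}\sum_{i\le n}\Sigma_{SS}^{-1/2}x_{iS}x_{iS}'\Sigma_{SS}^{-1/2}$. By Mourtada (2022, Theorems 3 and 4 of the arXiv version), there is $C_0=C_0(K)$ such that, for $n\ge C_0d$ and $t>0$,
\begin{equation}\label{mourtada}
\Pp\{\lambda_{\min}(\Gamma_{S,n})\le t\}\le(C_0t)^{n/C_0},\qquad \E\,\mathsf{tr}(\Gamma_{S,n}^{-1})\le d\,(1+C_0d/n).
\end{equation}
If $\beta$ is supported on $S$, least squares on $S$ therefore has risk at most $(1+C_0d/n)d\sigma^2/n$.

Let $\Bs$ be the set of vectors with at most $s$ nonzero entries, $1\le s\le p$, and put
\begin{equation}\label{sizes}
n^*=b^{-1}\sigma^2p,\qquad \no=b^{-1}\sigma^2s\log(p/s).
\end{equation}
Asymptotic statements refer to the following limit operations, with $K$ fixed:
\begin{equation}\label{limop}
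s\to\infty,\qquad p/s\to\infty,\qquad b/\sigma^2\to0,\qquad \log\Lambda=o\{\log(p/s)\}.
\end{equation}
They allow $\no$ to be much smaller or much larger than $p$. Our first theorem identifies the benchmark.

\begin{theorem}\label{T1}
Let $s$ and $\sigma^2$ be known, and consider all procedures that satisfy \eqref{goal} for every $\beta\in\Bs$. Under \eqref{limop},
\begin{equation}\label{half}
\inf_{(N,\hat\beta)}\ \sup_{\beta\in\Bs}\E[N]=\{1+o(1)\}\,\no .
\end{equation}
Moreover, any sequence of such procedures satisfies, for every $\eta>0$,
\begin{equation}\label{spread}
\liminf\ \sup_{\beta\in\Bs}\Pp\{N\ge(2-\eta)\no\}>0 .
\end{equation}
In particular, a fixed sample size must be at least $\{2+o(1)\}\no$.
\end{theorem}

Informally, a coefficient of size $h$ is invisible until about $2\sigma^2\log(p/s)/h^2$ observations have been taken, and costs almost nothing afterwards. This is the all-or-nothing effect studied by Reeves, Xu and Zadik (2019). Against a fixed sample size, all $s$ coefficients can sit just below visibility. If $N$ is uniform on $[0,2\no]$, however, a coefficient is missed with probability at most $b/(sh^2)$, so it costs at most $b/s$ whatever its size. The saving thus comes from the spread of $N$. The lower bound in \eqref{half} says that no use of the data can save more.

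In practice $s$ and $\sigma^2$ are unknown, and $\beta$ may not be sparse at all. We now describe a procedure for this situation. It has tuning constants $0<\gamma\le1/10$ and $a\ge2\gamma$. Two further constants $A$ and $B\ge2$, which depend only on $(\gamma,a,K)$, are fixed in Lemmas \ref{L1} and \ref{L3}.

\medskip
\noindent\emph{Step 1: running estimates.} Call the times $2^r<t\le2^{r+1}$ epoch $r$, $r\ge1$. For each nonempty $S\subset\{1,\dots,p\}$, fit least squares on $S$ to the observations $2^{r-1}<i\le2^r$. Let $f_{S,r}(y\mid x)$ be the normal density with the fitted mean and with the residual mean square as variance. If $2^{r-1}\le|S|$, use the $N(0,1)$ density instead. Let $\pi$ be the probability distribution with $\pi_S\propto2^{-|S|}/\binom p{|S|}$. In epoch $r$, predict $Y_t$ by
\[
Q_t(y\mid x)=\sum_Sw_S\,f_{S,r}(y\mid x).
\]
The weights $w$ start at $\pi$, are updated by Bayes' rule after each observation, and are replaced by $(w+\pi)/2$ at the start of each epoch.

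Together with the law of $x$, such a mixture $Q$ defines a joint law of $(x,Y)$. We turn it into a coefficient vector by
\begin{equation}\label{extract}
\tau(Q)=\inf_{\theta}\ \mathrm{median}_Q|Y-x'\theta|,\qquad
\theta(Q)=\arg\min_\theta\ \E_Q\big[\Phi_{A\tau(Q)}(Y-x'\theta)\big].
\end{equation}
Here $\Phi_c$ is Huber's function, with $\Phi_c(0)=0$ and derivative $\psi_c(u)=\max\{-c,\min(u,c)\}$. The conditional density of $Q$ is positive and bounded. Hence $\tau(Q)>0$, and the criterion is strictly convex and coercive, with a unique minimizer. Put $\theta_t=\theta(Q_t)$, which depends on the first $t-1$ observations.

\medskip
\noindent\emph{Step 2: checking in batches.} Set
\begin{equation}\label{batches}
t_0=\lceil2B\sqrt p/\gamma\rceil,\qquad m_j=\lceil\gamma t_{j-1}/2\rceil,\qquad k_j=2m_j,\qquad t_j=t_{j-1}+k_j .
\end{equation}
Batch $j$ consists of the times $t_{j-1}<t\le t_j$. For $j\ge2$, let $\tilde\beta_j$ be one of the estimates $\theta_t$ from batch $j-1$, chosen uniformly at random. On each of the two halves of batch $j$, compute the residuals $e_i=Y_i-x_i'\tilde\beta_j$ and
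\begin{equation}\label{UV}
U=\frac1{m_j(m_j-1)}\sum_{i\ne l}e_ie_l\,x_i'\Sigma^{-1}x_l,\qquad V=\frac1{m_j}\sum_ie_i^2 .
\end{equation}
If $V\le bm_j/(B\sqrt p)$ on both halves, let $W_j$ be the larger of the two values of $U/b$. Otherwise let $W_j=\infty$.

\medskip
\noindent\emph{Step 3: stopping at a random target.} Draw $\Theta$ once, uniformly on $[\gamma,a]$ and independently of everything else, and let
\begin{equation}\label{stop}
J=\inf\{j\ge2:W_j\le\Theta\}.
\end{equation}
The procedure $\mathcal P_0(\gamma,a)$ stops at $N_0=t_J$ and reports $\tilde\beta_J$.

\medskip
\noindent\emph{Step 4: returning to least squares.} The procedure $\mathcal P(\gamma)$ takes $a=2-5\gamma$ and adds a safeguard for dense $\beta$. Let $S_j^2$ be the residual mean square of the full model fitted to batch $j$, and let
\begin{equation}\label{switch}
J'=\inf\{j\ge2:\ k_j\ge p+10\text{ and }k_j\ge\gamma^2b^{-1}pS_j^2\}.
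\end{equation}
If $J\le J'$, proceed as in Step 3. Otherwise stop checking at time $t_{J'}$ and put $\mu=\min(a,W_2,\dots,W_{J'})$. Take $p+\nu$ new observations, where $\nu=2+\lceil2/\gamma\rceil$, and compute their residual mean square $S^2$. Finally take
\begin{equation}\label{last}
n=\big\lceil2(1+\gamma)^2pS^2/(\mu b)+C_0p/\gamma\big\rceil
\end{equation}
more observations and report their least squares estimate.

\medskip
The next theorem holds without any limit operation. Its remainder term is
\[
R_s=b^{-1}\sigma^2(s+\sqrt p)+s\log(ep/s)+\sqrt p .
\]

\begin{theorem}\label{T2}
For every $\eta>0$ there are $\gamma$ and $C$, depending only on $\eta$ and $K$, such that $\mathcal P(\gamma)$ has the following properties for all $p$, $b$ and $\sigma^2$:
\begin{align}
\E[L]&\le b&&\text{for all }\beta\in\mathbb R^p,\label{T2a}\\
\E[N]&\le(1+\eta)\no+CR_s&&\text{for all }1\le s\le p\text{ and }\beta\in\Bs,\label{T2b}\\
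\E[N]&\le(1+\eta)n^*+Cp&&\text{for all }\beta\in\mathbb R^p.\label{T2c}
\end{align}
\end{theorem}

If \eqref{limop} holds and $s\log(p/s)/\sqrt p\to\infty$, then $R_s=o(\no)$. Letting $\eta$ decrease slowly, we attain the bound \eqref{half}. To first order, nothing is then paid for not knowing $s$ and $\sigma^2$, or for extending the guarantee from $\Bs$ to $\mathbb R^p$. For example, with $s=p^{2/3}$ and $\sigma^2/b=\log p$, the procedure uses at most about $\frac13p^{2/3}\log^2p$ observations on average, far fewer than there are coefficients. By \eqref{T2c}, it also essentially matches $n^*$ as $b\to0$ when there is no sparsity.

The term $\sqrt p$ cannot be removed.

\begin{theorem}\label{T3}
Let $x_i\sim N_p(0,\Sigma)$, and let a procedure satisfy \eqref{goal} for all $\beta\in\mathbb R^p$ and all $\sigma^2>0$. If $\sigma^2\ge100b$, then $\E[N]\ge\sigma^2\sqrt p/(1000b)$ at every $\beta$. If also $\Lambda\le\Lambda_0$, there is $c=c(\Lambda_0)>0$ such that
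\[
\sup_{\beta\in\Bs}\E[N]\ge c\,b^{-1}\sigma^2\{s\log(ep/s)+\sqrt p\}\qquad\text{for all }1\le s\le p .
\]
\end{theorem}

For these designs and variances, \eqref{T2b} therefore has the optimal order for all $s$ simultaneously.

\section{Other Accuracy Criteria}\label{s3}

The uniform target is not special to mean squared error. Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi(0+)<1<\varphi(\infty)$ and $\varphi(u)\le C_\varphi(1+u)$. Replace \eqref{goal} by
\begin{equation}\label{goal2}
\E[\varphi(L/b)]\le1 .
\end{equation}
The average $a^{-1}\int_0^a\varphi$ is continuous and nondecreasing in $a$, and strictly increasing once it exceeds $\varphi(0+)$. So there is a unique $a_\varphi>0$ at which it equals one.

\begin{theorem}\label{T4}
For every $\eta>0$ there are $\gamma$, $a$ and $C$, depending only on $\eta$, $K$ and $\varphi$, such that the following hold.
\begin{enumerate}
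\item[(i)] The procedure $\mathcal P_0(\gamma,a)$ satisfies \eqref{goal2} for all $\beta$ and $\sigma^2$. For all $s$ and $\beta\in\Bs$,
\[
\E[N_0]\le(2/a_\varphi+\eta)\,\no+CR_s .
\]
\item[(ii)] Suppose that $s\ge C$, $p/(s\Lambda)\ge C$ and $b\le\sigma^2$. Every procedure that satisfies \eqref{goal2} on $\Bs$, even with $\sigma^2$ known, has
\[
\sup_{\beta\in\Bs}\E[N]\ge(2/a_\varphi-\eta)\,b^{-1}\sigma^2s\log\{p/(s\Lambda)\}.
\]
\end{enumerate}
\end{theorem}

Under \eqref{limop} with $s\log(p/s)/\sqrt p\to\infty$, the optimal expected sample size is thus $\{2/a_\varphi+o(1)\}\no$. Table \ref{tab} gives three cases. The last is the problem of a confidence region of fixed size. There the saving reduces to the factor $1-\alpha$ familiar from variable-length coding (Polyanskiy, Poor and Verd\'u, 2011).

\begin{table}[h]
\centering
\caption{Optimal constants in Theorem \ref{T4}}\label{tab}
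\smallskip
\begin{tabular}{lccc}
\hline
Requirement&$\varphi(u)$&$a_\varphi$&$2/a_\varphi$\\
\hline
$\E[L]\le b$&$u$&$2$&$1$\\
$\E[\sqrt L]\le\sqrt b$&$\sqrt u$&$9/4$&$8/9$\\
$\Pp(L>b)\le\alpha$&$\alpha^{-1}\I\{u>1\}$&$1/(1-\alpha)$&$2(1-\alpha)$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{s4}

The letter $C$ denotes constants that depend only on $K$, $\gamma$, $a$ and $\varphi$, and may change from line to line. The quantities $\theta_t$, $\tilde\beta_j$, $W_j$, $J$ and $J'$ are defined on the whole infinite sequence of observations. Put
\[
\Delta=s\log(p/s)+2s,\qquad H=(1+\sigma^2/b)\sqrt p,\qquad G=(1+\sigma^2/b)(\Delta+\sqrt p).
\]
Then $\log(1/\pi_S)\le\Delta$ when $|S|=s$. From \eqref{batches},
\begin{equation}\label{geom}
m_j\ge B\sqrt p,\qquad \gamma t_{j-1}\le k_j\le2\gamma t_{j-1}.
\end{equation}

We begin by showing that \eqref{extract} converts a predictive density into a point estimate with almost no loss in the constant. Let $P$ be the true law of $(x,Y)$, and let $D(P\|Q)$ be the Kullback--Leibler divergence.

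\begin{lemma}\label{L1}
There are $A,\kappa>0$, depending only on $\gamma$ and $K$, such that for all $\beta$, $\sigma^2$ and all finite mixtures $Q$ of normal linear regression densities,
\[
\min\{\|\theta(Q)-\beta\|^2,\kappa\sigma^2\}\le2(1+\gamma)\sigma^2D(P\|Q).
\]
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. Put $\delta=\gamma/16$ and choose $A>2$ with $\Pp(|\varepsilon|>A/2-1)\le\delta$. We will take $\kappa\le1/100$ small in terms of $\delta$, $A$ and $K$. We may assume $D(P\|Q)\le\kappa$, so the total variation distance is at most $\sqrt\kappa\le0.1$ by Pinsker's inequality. For every $\theta$,
\[
Q(|Y-x'\theta|\le1/2)\le\Pp(|\varepsilon|\le1/2)+0.1<1/2,
\]
while $Q(|Y-x'\beta|\le1)>1/2$. Hence $c=A\tau(Q)$ lies in $[A/2,A]$.

Let $\theta=\theta(Q)$ and $h=\|\beta-\theta\|$, and assume $h>0$. Put $\xi=x'(\beta-\theta)/h$ and $g=\xi\psi_c(Y-x'\theta)$. Then $|g|\le A|\xi|$, and $\E_Qg=0$ by the first-order condition in \eqref{extract}. The function $\Psi(u)=\E\psi_c(\varepsilon+u)$ is odd and nondecreasing, with $\Psi'\ge1-\delta$ on $[-1,1]$. With $\bar h=\min\{h,\sqrt{\delta/K}\}$, this gives
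\begin{equation}\label{Pg}
\E_Pg=\E[\xi\Psi(h\xi)]\ge(1-\delta)\bar h\,\E[\xi^2\I\{\bar h|\xi|\le1\}]\ge(1-\delta)\bar h(1-K\bar h^2)\ge(1-\delta)^2\bar h .
\end{equation}
By the Cauchy--Schwarz inequality, $|\E_Pf-\E_Qf|^2\le2\sqrt\kappa\,(\E_Pf^2+\E_Qf^2)$ for any $f$. Since $\xi$ has the same law under $P$ and $Q$,
\[
\E_Pg\le2A\kappa^{1/4},\qquad|\E_Pg^2-\E_Qg^2|\le2A^2\sqrt K\kappa^{1/4}.
\]
For small $\kappa$, the first bound and \eqref{Pg} force $h=\bar h$ and $hA^3K/6\le\delta$. Next, $\E_Pg^2\le\E[\xi^2(\varepsilon+h\xi)^2]\le1+Kh^2\le1+\delta$, so the second bound gives $\E_Qg^2\le1+2\delta$.

Now apply the variational inequality $D(P\|Q)\ge\E_Pf-\log\E_Qe^f$ to $f=\log(1+hg+h^2g^2/2)$, a function borrowed from Catoni (2012). Since $\log(1+u+u^2/2)\ge u-|u|^3/6$ for all real $u$,
\[
D(P\|Q)\ge h\E_Pg-\frac{h^3A^3K}6-\frac{h^2}2\E_Qg^2\ge h^2\Big(\frac12-4\delta\Big)\ge\frac{h^2}{2(1+\gamma)}.
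\]
This is the claim.
\end{proof}

Next we bound the area under the learning curve $\ell_t=\|\theta_t-\beta\|^2$. The chain rule argument is that of Barron (1987) and Yang and Barron (1999). The partial resetting of weights follows Herbster and Warmuth (1998). Here it removes all dependence on the size of $\beta$.

\begin{lemma}\label{L2}
There is $C_1=C_1(K)\ge2$ with the following property. Let $\beta\in\Bs$, let $u\ge C_1s$ be a power of two, and let $R\ge1$ be an integer. Then
\begin{equation}\label{area1}
\E\Big[\sum_{u<t\le2^Ru}\min(\ell_t,\kappa\sigma^2)\,\Big|\,\F_{u/2}\Big]\le2(1+\gamma)\sigma^2(\Delta+CRs),
\end{equation}
and, for every $c>0$,
\begin{equation}\label{area2}
\E\Big[\sum_{u<t\le2^Ru}\min(1,\ell_t/c)\,\Big|\,\F_{u/2}\Big]\le2(1+\gamma)(\sigma^2/c+1/\kappa)(\Delta+CRs).
\end{equation}
\end{lemma}

\begin{proof}
Choose $S$ of size $s$ containing the support of $\beta$, and let $r(t)$ be the epoch of $t$. The weight of $S$ in $Q_{u+1}$ is at least $\pi_S/2$. Observation $t$ multiplies it by $f_{S,r(t)}(Y_t\mid x_t)/Q_t(Y_t\mid x_t)$, and each reset at most halves it. The weight never exceeds one, so
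\begin{equation}\label{regret}
\sum_{u<t\le2^Ru}\log\frac{f_{S,r(t)}(Y_t\mid x_t)}{Q_t(Y_t\mid x_t)}\le\Delta+R\log2 .
\end{equation}
Each $f_{S,r}$ here is fitted to $m=2^{r-1}\ge C_1s/2$ observations that are independent of $\F_{u/2}$. Its variance $\hat\sigma^2\sim\sigma^2\chi^2_{m-s}/(m-s)$ is independent of its coefficient vector $\hat\beta_S$. By Jensen's inequality and \eqref{mourtada}, for $C_1$ large,
\[
2\E D(P\|f_{S,r})=\E\Big[\log\frac{\hat\sigma^2}{\sigma^2}+\frac{\sigma^2+\|\hat\beta_S-\beta\|^2}{\hat\sigma^2}-1\Big]
\le\frac{m-s}{m-s-2}\Big(1+\frac{2s}m\Big)-1\le\frac{Cs}m .
\]
Epoch $r$ has $2m$ terms. Add to both sides of \eqref{regret} the log-likelihood ratios of $P$ to $f_{S,r(t)}$, and take conditional expectations. This gives $\sum_t\E[D(P\|Q_t)\mid\F_{u/2}]\le\Delta+CRs$, and Lemma \ref{L1} yields \eqref{area1}. Finally, \eqref{area2} follows from $\min(1,\ell/c)\le\{1/c+1/(\kappa\sigma^2)\}\min(\ell,\kappa\sigma^2)$.
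\end{proof}

We turn to the checks in Step 2. The statistic $U$ is a standard unbiased estimator of the loss $\lambda_j=\|\tilde\beta_j-\beta\|^2$; see Dicker (2014) and Carpentier et al.\ (2019). We need error bounds that can be summed over all batches, uniformly in $\beta$ and $\sigma^2$. Write $\Pp_j$ for probability given $\F_{t_{j-1}}$, which includes $\tilde\beta_j$ and $\Theta$.

\begin{lemma}\label{L3}
The constant $B$ can be chosen so that there are nonrandom $\delta_j\ge0$, with $\sum_j\delta_j\le\gamma^2$, for which the following hold for all $j\ge2$ and $\vartheta\in[\gamma,a]$.
\begin{enumerate}
\item[(a)] If $\lambda_j\ge(\vartheta+\gamma)b$, then $\lambda_j\Pp_j(W_j\le\vartheta)\le b\delta_j$.
\item[(b)] If $\lambda_j\le(\vartheta-\gamma/2)b$, then $\Pp_j(W_j>\vartheta)\le CH/m_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_j$, $m=m_j$, $v=\sigma^2+\lambda$, $w=v\sqrt p/m$ and $v_*=bm/(B\sqrt p)$. Under $\Pp_j$ the vectors $e_i\Sigma^{-1/2}x_i$ are i.i.d. Their mean $\zeta$ has $|\zeta|^2=\lambda$, and by \eqref{design} their covariance matrix $\Omega$ has eigenvalues at most $Kv$. So $U$ has mean $\lambda$ and
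\begin{equation}\label{varU}
\mathsf{Var}(U)=\frac{4\zeta'\Omega\zeta}m+\frac{2\,\mathsf{tr}(\Omega^2)}{m(m-1)}\le4K^2(\lambda w+w^2).
\end{equation}

We also need the lower tail of $V$, whose mean is $v$. Conditioning on $x_i$ gives $\Pp_j(|e_i|\le t)\le t/\sigma$. The function $y\mapsto\Pp(|\varepsilon+y|\le t)$ is a mixture of indicators of symmetric intervals, and its integral is $2t$. So \eqref{design} also gives $\Pp_j(|e_i|\le t)\le Kt/\sqrt\lambda$. Together these imply $\Pp_j(|e_i|\le t\sqrt v)\le2Kt$, so the mean of $(|e_i|/\sqrt v)^{-1/2}$ is bounded in terms of $K$. Since $V\ge\prod_i|e_i|^{2/m}$, Markov's inequality for $V^{-m/4}$ gives
\begin{equation}\label{lowV}
\Pp_j(V\le tv)\le(C_2t)^{m/4},\qquad C_2=C_2(K).
\end{equation}

In the proof of (a), constants do not depend on $B$. Let $q=\Pp_j(U\le\vartheta b,V\le v_*)$ for one half of the batch, so that $\Pp_j(W_j\le\vartheta)=q^2$. If $v\ge2C_2v_*$, then \eqref{lowV} and $m\ge2$ give
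\[
\lambda q^2\le v(C_2v_*/v)^{m/2}\le2C_2v_*2^{-m/2}\le Cb/m .
\]
If $v<2C_2v_*$, then $w<2C_2b/B$, and so $y_j:=\sigma^2\sqrt p/(bm_j)<2C_2/B$. We have $\lambda\ge\gamma b$ and $\lambda-\vartheta b\ge\lambda\gamma/(a+\gamma)$. Chebyshev's inequality and \eqref{varU} give $q\le Cw/\lambda$, whence
\[
\lambda q^2\le Cw^2/\lambda\le Cb\,w/\lambda\le Cb\,(y_j+\sqrt p/m).
\]
Thus (a) holds with $\delta_j=C(y_j\I\{y_j<2C_2/B\}+\sqrt p/m_j)$. By \eqref{geom} both terms are dominated by geometric series, and $\sum_j\delta_j\le C/B$. Fix $B$ so that this is at most $\gamma^2$.

In (b), $\lambda\le ab$ and so $w/b\le CH/m$. Markov's inequality gives $\Pp_j(V>v_*)\le Bw/b$. Chebyshev's inequality gives $\Pp_j(U>\vartheta b)\le\min\{1,C(w/b+w^2/b^2)\}\le Cw/b$. Adding these bounds over the two halves proves (b).
\end{proof}

The next lemma converts the area bound into a bound on the sample size.

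\begin{lemma}\label{L4}
For $\beta\in\Bs$ we have $\E[N_0^2]\le CG^2$ and
\begin{equation}\label{EN0}
\E[N_0]\le(1+2\gamma)^2\Big\{\frac{2(1+\gamma)}{a-\gamma}+5\gamma\Big\}\no+CR_s .
\end{equation}
In particular, taking $s=p$, the time $N_0$ is almost surely finite for every $\beta$.
\end{lemma}

\begin{proof}
Let $2^r\ge C_1s+t_0$. Since $(1+2\gamma)^3<2$, epoch $r$ contains two consecutive batches $j-1$ and $j$, each of size at least $\gamma2^r$. Apply Lemma \ref{L3}(b) with $\vartheta=\gamma$, and \eqref{area2} with $R=1$ and $c=\gamma b/2$. This gives
\[
\Pp(W_j>\gamma\mid\F_{2^{r-1}})\le\Pp(\lambda_j>\gamma b/2\mid\F_{2^{r-1}})+CH/m_j\le CG/2^r .
\]
The event $\{W_j>\gamma\}$ belongs to $\F_{2^{r+1}}$, and it must occur if $N_0>2^{r+1}$. Using epochs $r$, $r+2$ and $r+4$ in turn, we get $\Pp(N_0>2^{r+5})\le(CG/2^r)^3$. As $C_1s+t_0\le CG$, it follows that
\begin{equation}\label{tail}
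\Pp(N_0>t)\le(CG/t)^3\qquad\text{for all }t>0 .
\end{equation}
This proves the bound on $\E[N_0^2]$.

Let $u$ be the smallest power of two that is at least $\gamma G+C_1s+t_0$. By \eqref{tail} there is an integer $1\le R\le C$ with $\E(N_0-2^{R-1}u)^+\le\gamma G$. Let $\mathcal J$ be the set of $j\ge2$ for which batch $j-1$ lies in $(u,2^Ru]$. It has at most $C$ elements.

We have $t_{J-2}=t_0+\sum_{2\le j<J}k_{j-1}$, and $W_j>\Theta$ for each $j$ in this sum. A batch that is not contained in $(u,2^Ru]$ either ends by time $2u$ or starts after time $2^{R-1}u$. Therefore
\begin{equation}\label{path}
\frac{N_0}{(1+2\gamma)^2}\le t_{J-2}\le2u+\sum_{j\in\mathcal J}k_{j-1}\I\{W_j>\Theta\}+(N_0-2^{R-1}u)^+ .
\end{equation}
The target $\Theta$ is uniform on $[\gamma,a]$ and independent of $\lambda_j$. By Lemma \ref{L3}(b),
\[
\Pp(W_j>\Theta)\le\Pp\Big(\Theta<\frac{\lambda_j}b+\frac\gamma2\Big)+\frac{CH}{m_j}\le\E\min\Big\{1,\frac{\lambda_j}{(a-\gamma)b}\Big\}+\frac{CH}{m_j}.
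\]
Recall that $\lambda_j$ is a uniformly chosen $\ell_t$ from batch $j-1$, and that $k_{j-1}\le2m_j$. By \eqref{area2}, the sum in \eqref{path} has expectation at most
\[
2(1+\gamma)\Big\{\frac{\sigma^2}{(a-\gamma)b}+\frac1\kappa\Big\}(\Delta+Cs)+CH\le\frac{2(1+\gamma)}{a-\gamma}\,\no+CR_s .
\]
The other two terms contribute at most $5\gamma G+C(s+\sqrt p)\le5\gamma\no+CR_s$.
\end{proof}

We can now prove the upper bounds. Summing Lemma \ref{L3}(a) over $j$, with $\vartheta=\Theta$, gives
\begin{equation}\label{excess}
\E\big[\lambda_J\I\{\lambda_J\ge(\Theta+\gamma)b\}\big]\le\gamma^2b\qquad\text{for all }\beta\text{ and }\sigma^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T4}(i)]
The event in \eqref{excess} has probability at most $\gamma/2$, because $\Theta+\gamma\ge2\gamma$. Hence $\E\varphi(\lambda_J/b)\le\E\varphi(\Theta+\gamma)+C_\varphi\gamma$. Fix $a<a_\varphi$ with $2/a<2/a_\varphi+\eta$. As $\gamma\to0$, this bound tends to $a^{-1}\int_0^a\varphi<1$, and the coefficient of $\no$ in \eqref{EN0} tends to $2/a$. A small $\gamma$ gives both claims.
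\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We first bound $t_{J'}$. Let $j_0$ be the first $j\ge2$ with $k_j\ge\max(p+10,2\gamma^2n^*)$. By \eqref{geom}, $t_{j_0}\le3\gamma n^*+Cp$. From $j_0$ on, the batches meet the condition in \eqref{switch} independently, each with probability at least $\Pp(S_j^2\le2\sigma^2)\ge1/2$. Thus
\begin{equation}\label{tJ}
\E[t_{J'}]\le t_{j_0}\sum_{i\ge0}2^{-i}(1+2\gamma)^i\le9\gamma n^*+Cp .
\end{equation}

The variable $\mu$ is independent of $\Theta$, and $\{J>J'\}=\{\Theta<\mu\}$ almost surely. On this event, \eqref{mourtada} and \eqref{last} give
\[
\E[L\mid\F_{t_{J'}}]\le(1+\gamma)p\sigma^2\,\E[n^{-1}\mid\F_{t_{J'}}]\le\frac{\mu b}{2(1+\gamma)}\cdot\frac\nu{\nu-2}\le\frac{\mu b}2 .
\]
Given $\mu$ and $\Theta<\mu$, the mean of $\Theta$ is $(\gamma+\mu)/2$. So $\E[L\,\I\{J>J'\}]\le b\,\E[\Theta\,\I\{J>J'\}]$. On $\{J\le J'\}$ we have $L=\lambda_J$. By \eqref{excess},
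\[
\E[L]\le b\,(\E\Theta+\gamma+\gamma^2)\le b\{(a+\gamma)/2+2\gamma\}=b ,
\]
which is \eqref{T2a}.

On $\{J>J'\}$, the conditional expected number of observations after time $t_{J'}$ is at most $2(1+\gamma)^2n^*/\mu+Cp$. Also $\E[\mu^{-1}\I\{\Theta<\mu\}]\le1/(a-\gamma)=1/(2-6\gamma)$. With \eqref{tJ}, this gives
\[
\E[N]\le\Big\{9\gamma+\frac{(1+\gamma)^2}{1-3\gamma}\Big\}n^*+Cp ,
\]
and \eqref{T2c} follows for small $\gamma$.

Now let $\beta\in\Bs$. Since $\mu>\gamma$ on $\{J>J'\}$,
\begin{equation}\label{NN0}
\E[N]\le\E[N_0]+C(n^*+p)\,\Pp(J>J').
\end{equation}
Batch $j$ can meet the condition in \eqref{switch} only if $k_j\ge p+10$, in which case $\E(\sigma^2/S_j^2)^2\le3$. It therefore does so with probability at most
\[
\min\{k_j^2/p^2,\ 3k_j^2/(\gamma^2n^*)^2\}\le Ck_j^2/(n^*+p)^2,
\]
independently of the event $\{J\ge j\}$. Hence
\[
\Pp(J>J')\le C(n^*+p)^{-2}\,\E\sum_{j\le J}k_j^2\le C(n^*+p)^{-2}\,\E[N_0^2].
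\]
By Lemma \ref{L4} and the inequality $\Delta^2\le4sp$, the last term in \eqref{NN0} is at most
\[
\frac{CG^2}{n^*+p}=C\Big(1+\frac{\sigma^2}b\Big)\frac{(\Delta+\sqrt p)^2}p\le C\Big(1+\frac{\sigma^2}b\Big)s\le CR_s .
\]
Now \eqref{EN0} with $a=2-5\gamma$ gives \eqref{T2b} for small $\gamma$.
\end{proof}

For the lower bounds we use a prior with several layers of coefficients that become visible at different times. As in sparse superposition codes (Joseph and Barron, 2014), each nonzero coefficient is hidden in its own group of coordinates.

\begin{lemma}\label{L5}
Suppose that $M=\lfloor\gamma^2p/(s\Lambda)\rfloor\ge2$. Let $\mathcal E>0$ and $T_1\ge\dots\ge T_d\ge0$ be such that the integers
\[
s_j=\Big\lceil\frac{T_j\,\mathcal E}{2(1-\gamma)\sigma^2\log M}\Big\rceil
\]
have sum at most $s$. Then there is a prior on $\Bs$ with the following property. For any procedure, outside an event of probability at most
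\[
\omega=\frac d\gamma\Big\{\frac{8(1+K\mathcal E/\sigma^2)}{\gamma^2\log M}+(1+\gamma^{-2})M^{-\gamma/2}\Big\},
\]
we have $L\ge(1-\gamma)^5j\mathcal E$ for every $j$ such that $N<T_j$.
\end{lemma}

\begin{proof}
Rescale the coordinates so that $\Sigma$ has unit diagonal. The restricted invertibility theorem (Spielman and Srivastava, 2012, Theorem 2), applied to $\Sigma^{1/2}$, gives a set $I$ of at least $\lfloor\gamma^2p/\Lambda\rfloor$ coordinates such that $\|u\|^2\ge(1-\gamma)^2|u|^2$ for all $u$ supported on $I$. Choose $\sum_js_j$ disjoint groups of $M$ coordinates in $I$, and assign $s_j$ of them to layer $j$. Independently in each group of layer $j$, give one uniformly chosen coordinate the value $(\mathcal E/s_j)^{1/2}$. All other coordinates of $\beta$ are zero. Projection in the norm $\|\cdot\|$ can only reduce the loss, so we may assume that $\hat\beta$ is supported on $I$.

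Fix a group in layer $j$, and write $h^2=\mathcal E/s_j$ and $n=\lfloor T_j\rfloor$. Call the group \emph{found} if $N<T_j$ and $\sum_l(\hat\beta_l-\beta_l)^2<(1-\gamma)^2h^2$, where $l$ runs over the group. Let $\mathcal L$ be the set of its coordinates with $\hat\beta_l>\gamma h$, provided that $N<T_j$ and there are at most $1+\gamma^{-2}$ of them. Otherwise let $\mathcal L$ be empty. This list is $\F_n$-measurable, and it contains the true coordinate whenever the group is found.

Condition on the coefficients in all other groups. Let $\Pp_l$ be the law when the true coordinate is $l$, and $\Pp_0$ the law when the whole group is zero. Let $Z_l=d\Pp_l/d\Pp_0$ on $\F_n$. Under $\Pp_l$,
\[
\log Z_l=\sigma^{-2}\sum_{i\le n}\big(hx_{il}\varepsilon_i+h^2x_{il}^2/2\big).
\]
Its mean is $nh^2/(2\sigma^2)\le(1-\gamma)\log M$, and its variance is at most $2(1+K\mathcal E/\sigma^2)\log M$. By Chebyshev's inequality,
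\[
\frac1M\sum_l\Pp_l(l\in\mathcal L)\le\max_l\Pp_l(Z_l>M^{1-\gamma/2})+M^{-\gamma/2}\,\E_0|\mathcal L|\le\frac{\gamma\omega}d .
\]
So each group is found with probability at most $\gamma\omega/d$. By Markov's inequality, outside an event of probability $\omega$, at most a fraction $\gamma$ of the groups in each layer are found. If $N<T_j$, then $N<T_i$ for all $i\le j$, and each of these $j$ layers contributes at least $(1-\gamma)^3\mathcal E$ to $|\hat\beta-\beta|^2$. Passing to $\|\cdot\|^2$ costs the factor $(1-\gamma)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}(ii)]
Fix $a>a_\varphi$ and write $\varphi_j=\varphi(ja/d)$. Choose $d$ so large that $d^{-1}\sum_{j=1}^d\varphi_{j-1}>1$. Then $\varphi_d>1$ as well. For $s>d$, put
\[
\mathcal E=\frac{ab}{(1-\gamma)^5d},\qquad T=\frac{2(1-\gamma)^6\sigma^2(s-d)\log M}{ab\,(\varphi_d-1)},\qquad T_j=T(\varphi_d-\varphi_{j-1}).
\]
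Since $\sum_{j\le d}T_j\le dT(\varphi_d-1)$, we have $\sum_js_j\le(s-d)+d=s$, and Lemma \ref{L5} applies.

Let $j\le d$ be the largest index with $N<T_j$, with $j=0$ if there is none. Then $N\ge T(\varphi_d-\varphi_j)$. Outside the exceptional event we also have $\varphi(L/b)\ge\varphi_j$, and so
\[
\varphi(L/b)+N/T\ge\varphi_d .
\]
Averaging over the prior and using \eqref{goal2}, we obtain
\[
\sup_{\beta\in\Bs}\E[N]\ge T(\varphi_d-1-\varphi_d\,\omega)=\frac{2(1-\gamma)^6\sigma^2(s-d)\log M}{ab}\Big(1-\frac{\varphi_d\,\omega}{\varphi_d-1}\Big).
\]
Keep $a$, $d$ and $\gamma$ fixed, and let $s$ and $p/(s\Lambda)$ tend to infinity. Then $(s-d)/s\to1$ and $\log M/\log\{p/(s\Lambda)\}\to1$, while $\omega\to0$ uniformly in $b\le\sigma^2$. It remains to take $a$ close to $a_\varphi$ and $\gamma$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The lower bound in \eqref{half} is Theorem \ref{T4}(ii) with $\varphi(u)=u$. For \eqref{spread}, apply Lemma \ref{L5} with $d=1$, $\mathcal E=(1+\gamma)b/(1-\gamma)^5$ and $T_1=2(1-\gamma)\sigma^2s\log M/\mathcal E$. Under the prior,
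\[
\Pp(N<T_1)\le\Pp\{L\ge(1+\gamma)b\}+\omega\le(1+\gamma)^{-1}+o(1).
\]
Since $T_1/\no\to2(1-\gamma)^6/(1+\gamma)$, a small $\gamma$ gives \eqref{spread}.

For the upper bound in \eqref{half}, fix $\gamma$ and let $u$ be the power of two in $[\gamma\no,2\gamma\no)$. Then $u/\Delta\to\infty$. Let $\bar\beta$ minimize the residual sum of squares over $\Bs$ on the first $u$ observations, whose design matrix is $\mathbb X$. Let $\Pi_S$ project onto the span of the columns in $S$, and put $\lambda_*=\min_{|S|=2s}\lambda_{\min}(\Gamma_{S,u})$. The inequality $|\mathbb X(\bar\beta-\beta)|^2\le2\varepsilon'\mathbb X(\bar\beta-\beta)$ gives
\[
u\lambda_*\|\bar\beta-\beta\|^2\le|\mathbb X(\bar\beta-\beta)|^2\le4\max_{|S|=2s}|\Pi_S\varepsilon|^2 .
\]
There are at most $e^{2\Delta}$ sets $S$. By the chi-square tail bound, the maximum has conditional second moment at most $C\sigma^4\Delta^2$ given $\mathbb X$. By \eqref{mourtada} and a union bound, eventually $\Pp(\lambda_*\le t)\le(eC_0t)^{u/C_0}$, so $\E\lambda_*^{-2}\le C$. Hence
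\begin{equation}\label{pilot}
\E\|\bar\beta-\beta\|^4\le C(\sigma^2\Delta/u)^2\le Cb^2 .
\end{equation}

Put $T=\lceil2(1+2\gamma)\no\rceil$, and draw $N$ uniformly from $\{u+1,\dots,u+T\}$, independently of the data. With $\rho=\frac23\sqrt\kappa\,\sigma$, report $\theta_N$ if $\|\theta_N-\bar\beta\|\le\rho$, and $\bar\beta$ otherwise.

Suppose that $\|\bar\beta-\beta\|\le\rho/2$. If $\theta_N$ is reported, it is within $3\rho/2$ of $\beta$. If it is not, it is farther from $\beta$ than $\bar\beta$ is. In both cases $L\le\min(\ell_N,\kappa\sigma^2)$. If instead $\|\bar\beta-\beta\|>\rho/2$, then $L\le9\|\bar\beta-\beta\|^2\le36\|\bar\beta-\beta\|^4/\rho^2$. By \eqref{area1} with a bounded $R$, and by \eqref{pilot},
\[
\E[L]\le\frac{2(1+\gamma)\sigma^2(\Delta+Cs)}T+\frac{Cb^2}{\sigma^2}\le b\Big\{\frac{1+\gamma}{1+2\gamma}+o(1)\Big\},
\]
uniformly on $\Bs$. So \eqref{goal} holds eventually, while $\E[N]\le(1+4\gamma)\no+1$. As $\gamma$ is arbitrary, \eqref{half} follows.
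\end{proof}

The last proof adapts the second moment argument for signal detection in regression (Ingster, Tsybakov and Verzelen, 2010).

\begin{proof}[Proof of Theorem \ref{T3}]
For the first claim we may translate and rescale so that $\Sigma$ is the identity and the parameter of interest is $(\beta,\sigma^2)=(0,1)$, with law $\Pp_0$. Put $\rho=7\sqrt b$, so that $\rho^2<1/2$, and let $n=\lfloor\sqrt p/(2\rho^2)\rfloor$. For $u$ uniform on $\{\pm p^{-1/2}\}^p$, consider the parameter $(\rho u,1-\rho^2)$. Let $\bar\Pp$ be the resulting mixture and $Z=d\bar\Pp/d\Pp_0$ on $\F_n$.

Given $u$, the vector $(x,Y)$ is centered normal with covariance $\mathbb I+A_u$, where $A_u=\rho\left(\begin{smallmatrix}0&u\\u'&0\end{smallmatrix}\right)$. For one observation, the product of the likelihood ratios for $u$ and $\tilde u$ has $\Pp_0$-mean $\det(\mathbb I-A_uA_{\tilde u})^{-1/2}=(1-\rho^2u'\tilde u)^{-1}$. For independent $u$ and $\tilde u$, therefore,
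\[
\E_0Z^2=\E(1-\rho^2u'\tilde u)^{-n}\le\E e^{2n\rho^2|u'\tilde u|}\le2e^{2n^2\rho^4/p}<4 .
\]
Let $F=\{N\le n,\ \|\hat\beta\|\le3\sqrt b\}\in\F_n$. Under $\bar\Pp$ the loss on $F$ is at least $16b$, so $\bar\Pp(F)\le1/16$. The Cauchy--Schwarz inequality gives $\Pp_0(F^c)\ge(15/16)^2/4$. Since $\Pp_0(\|\hat\beta\|>3\sqrt b)\le1/9$, we get $\Pp_0(N>n)\ge1/10$. Thus $\E_0[N]\ge(n+1)/10\ge\sqrt p/(1000b)$.

For the second claim, let $C_*\ge e$ be a constant for which Theorem \ref{T4}(ii) holds with $\varphi(u)=u$ and $\eta=1/2$. Put $s'=\min\{s,\lfloor p/(C_*\Lambda_0)\rfloor\}$. If $s'\ge C_*$, apply that result to $\mathcal B_{s'}\subset\Bs$, and note that $s'\log\{p/(s'\Lambda)\}\ge c\,s\log(ep/s)$. If $s'<C_*$, then $s$ or $p$ is bounded in terms of $\Lambda_0$. In that case $s\log(ep/s)$ is at most a constant times $\sqrt p$, and the first claim suffices.
\end{proof}

\section{Concluding Remarks}\label{s5}

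Sequential estimation usually aims to reproduce the fixed sample size of a better informed statistician. In sparse regression with bounded risk, that aim costs twice as many observations as necessary. The optimal expected sample size is $\sigma^2s\log(p/s)/b$ to first order. When $s\log(p/s)\gg\sqrt p$, it is attained without knowledge of $s$ or $\sigma^2$, under a risk bound that holds exactly at every parameter value.

The saving has a price. The risk bound is an average over the random target, and by \eqref{spread} some runs must be nearly as long as the fixed sample. Our procedure also uses the law of the covariates and averages over all subsets of variables. Its remainder constants have not been optimized, and we make no claim about its performance at moderate $p$. Natural next problems are to attain the same constant in polynomial time, to allow an unknown design law, and to find the sharp constant when $s\log(p/s)=O(\sqrt p)$ and the guarantee must hold on all of $\mathbb R^p$.

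\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barron, A. R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}, 85--91. Springer.
\item Carpentier, A., Eisert, J., Gross, D. and Nickl, R. (2019). Uncertainty quantification for matrix compressed sensing and quantum tomography problems. In \emph{High Dimensional Probability VIII}, 385--430. Birkh\"auser.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\item Chen, Z., Wang, Z. and Chang, Y.-c. I. (2019). Sequential estimation for GEE with adaptive variables and subject selection. arXiv:1903.00593.
\item Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.
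\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.
\item Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 41--81.
\item Efromovich, S. (1995). Sequential nonparametric estimation with assigned risk. \emph{Ann. Statist.} 23, 1376--1392.
\item Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.
\item Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. \emph{Ann. Statist.} 9, 1229--1238.
\item Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. \emph{Machine Learning} 32, 151--178.
\item Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 13--22.
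\item Hu, J., Zhuang, Y. and Zhao, S. (2023). A sequential learning procedure with applications to online sales examination. arXiv:2311.02273.
\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Statist.} 4, 1476--1526.
\item Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. \emph{IEEE Trans. Inform. Theory} 60, 919--942.
\item Malioutov, D., Sanghavi, S. and Willsky, A. (2010). Sequential compressed sensing. \emph{IEEE J. Sel. Top. Signal Process.} 4, 435--444.
\item Malloy, M. L. and Nowak, R. (2014). Sequential testing for sparse recovery. \emph{IEEE Trans. Inform. Theory} 60, 7862--7873.
\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2157--2178. arXiv:1912.10754.
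\item Mukhopadhyay, N. (1974). Sequential estimation of regression parameters in Gauss--Markoff setup. \emph{J. Indian Statist. Assoc.} 12, 39--43.
\item Natarajan, J. and Strawderman, W. E. (1985). Two-stage sequential estimation of a multivariate normal mean under quadratic loss. \emph{Ann. Statist.} 13, 1509--1522.
\item Polyanskiy, Y., Poor, H. V. and Verd\'u, S. (2011). Feedback in the non-asymptotic regime. \emph{IEEE Trans. Inform. Theory} 57, 4903--4925.
\item Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{Proc. 32nd Conference on Learning Theory}.
\item Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.} 190, 83--91.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.
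\item Stein, C. and Wald, A. (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. \emph{Ann. Math. Statist.} 18, 427--433.
\item Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44, 1038--1068.
\item Wang, Z. and Chang, Y.-c. I. (2013). Sequential estimate for linear regression models with uncertain number of effective variables. \emph{Metrika} 76, 949--978.
\item Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.} 5, 984--995.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
\end{list}}

\end{document}
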